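# How Much Noise Does a Biological Neural Network Need to Follow the Gradient?

Claude

*Autonomous unpublished manuscript*

### An analysis using random recursions

**Abstract.** Reward-modulated spike-timing-dependent plasticity approximates a gradient flow if every training sample triggers a large number $n$ of local updates. The mechanism is driven by random jitter in the spike times, which has been taken to be of order $n^{-1/2}$. We ask how small this jitter may be. We show that the critical order is $1/n$ and determine the exact constant, both for a fixed network and for natural classes of growing networks. Slightly above the threshold, the deviation from the gradient flow has a stable limit law with infinite variance, although all noise in the model is bounded.

## 1 Introduction

An artificial neural network obtains the gradient of its loss by computation. A biological neural network (BNN) may obtain it by trial and error. Random variations in the spike times perturb the output, and a global reward signal reports whether the result has improved. In such a mechanism noise is indispensable, and one would like to know how much of it is required.

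We study this question in the model of Schmidt-Hieber [14] for spike-timing-dependent plasticity (STDP). Christensen and Kallsen [6] let this model process each training sample $n$ times, with a constant learning rate and spike-time jitter of order $n^{-1/2}$. They obtain a gradient flow in the limit, and they point out that this deterministic limit depends on the presence of randomness. The limit equation, however, only involves the product of the learning rate and the variance of the jitter. It therefore suggests that arbitrarily precise spike timing can be compensated by a stronger reward.

Related work in optimization gives sufficient conditions. Up to the form of the perturbations, the learning rule is the residual-feedback method of Zhang, Zhou, Ji and Zavlanos [16]. Their analysis and its refinement by Ye and Chang [15] rest on a contraction of second moments. In our normalization, with $d$ synapses and a $K$-Lipschitz loss, both require jitter of order at least $K\sqrt d/n$. Lauand and Meyn [13] show that other one-point schemes can diverge on a quadratic loss. We are not aware of an exact threshold for the present rule.

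In this paper we determine it. In Section 2 we observe that comparing each loss with the previous one creates a feedback loop, which is approximately a random affine recursion. Theorem 1 in Section 3 shows that the gradient flow survives down to a jitter $a_*/n$ and no further. The constant $a_*$ is given by a *first* absolute moment and carries no factor $\sqrt d$. In growing networks a higher moment takes over, see Theorem 2. In Section 4 we find the error rate and the limit law near the threshold.

Power tails of random affine recursions go back to Kesten [11] and Goldie [7], and stable limits for their partial sums can be found in [8, 2]. The same mechanism explains heavy-tailed stationary iterates of stochastic gradient descent with a fixed step size [9, 10]. Stable limits for vanishing step sizes are derived in [3] from gradient noise that is assumed to be heavy-tailed. In our setting the step size vanishes, the heavy tails are generated by the reward, and their index changes along the trajectory.

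## 2 The Christensen–Kallsen model revisited

Fix a training sample and denote by $L(\theta)$ its loss as a function of the vector $\theta\in\mathbb R^d$ of logarithmic synaptic weights. Starting from a deterministic $\theta_{-1}=\theta_0$, the updates in [6] are
$$
\theta_\ell=\theta_{\ell-1}+\alpha_n\bigl(L(\theta_{\ell-1}+U_\ell)-L(\theta_{\ell-2}+U_{\ell-1})\bigr)\bigl(e^{-U_\ell}-e^{U_\ell}\bigr),\qquad \ell=1,\dots,n. \tag{2.1}
$$
Exponentials act componentwise. The spike times are $U_\ell=A_nu_\ell$, where $u,u_0,u_1,\dots$ are independent and uniform on $[-1,1]^d$. We call $A_n$ the *jitter*. As in [6], we assume throughout that
$$
\|\nabla L\|\le K\quad\text{and}\quad \nabla L \text{ is Lipschitz with constant }\lambda. \tag{2.2}
$$

We fix $\gamma>0$ and admit any scaling with
$$
A_n\to0,\qquad \tfrac23\, n\alpha_nA_n^2=\gamma . \tag{2.3}
$$
The case treated in [6] is constant $\alpha_n$, so that $A_n$ is proportional to $n^{-1/2}$. (The exponent is printed there as $-1/3$, but the limit equation and the proof use $-1/2$.) For all these scalings the candidate limit of $Z^n_t:=\theta_{\lfloor nt\rfloor}$ is the solution of
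$$
\dot Z_t=-\gamma\nabla L(Z_t),\qquad Z_0=\theta_0 .
$$
We denote the error by $\varepsilon_n:=\sup_{t\in[0,1]}\|Z^n_t-Z_t\|$.

Suppressing $n$ where convenient, we put
$$
A=A_n,\qquad h=\frac{3\gamma}n,\qquad \beta=\beta_n=\frac hA,\qquad v_\ell=\frac{\sinh(Au_\ell)}A,
$$
and
$$
X_\ell=\frac{L(\theta_{\ell-1}+U_\ell)-L(\theta_{\ell-1})}A,\qquad Y_\ell=\frac{L(\theta_\ell)-L(\theta_{\ell-1}+U_\ell)}A .
$$
Thus $Y_\ell$ measures the gap between the current loss and the remembered one. Rule (2.1) becomes the Markov chain
$$
\theta_\ell=\theta_{\ell-1}-h(X_\ell+Y_{\ell-1})v_\ell,\qquad Y_\ell=-X_\ell+\frac{L(\theta_\ell)-L(\theta_{\ell-1})}A . \tag{2.4}
$$

The term $Y_{\ell-1}v_\ell$ is conditionally centered, so it does not affect the drift. But a large gap causes a large step, which in turn causes a large gap. If we linearize $L$, replace $v_\ell$ by $u_\ell$ and put $W_\ell:=Y_\ell+1/\beta$, we find
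$$
W_\ell\approx M_\ell W_{\ell-1}+\frac{1-M_\ell^2}{\beta},\qquad M_\ell=-\beta\,\nabla L(\theta_{\ell-1})\cdot u_\ell . \tag{2.5}
$$
The exact version is (3.6) below. In the scaling of [6] we have $\beta_n\to0$, and the loop disappears. It matters as soon as $A_n$ is of order $1/n$.

## 3 The critical jitter

Write $\|\cdot\|_p=(\mathbb E|\cdot|^p)^{1/p}$ and define
$$
S_n(p):=\beta_n\max_{t\in[0,1]}\|\nabla L(Z_t)\cdot u\|_p,\qquad a_*:=3\gamma\max_{t\in[0,1]}\mathbb E|\nabla L(Z_t)\cdot u| .
$$
Note that $S_n(1)=a_*/(nA_n)$.

**Theorem 1.** *Assume (2.2) and (2.3), with $d,L,\theta_0$ fixed and $\nabla L(\theta_0)\neq0$.*

1. *If $\liminf nA_n>a_*$, then $\varepsilon_n\to0$ in probability.*
2. *If $\limsup nA_n<a_*$, then $\mathbb P(\varepsilon_n>c)\to1$ for some $c>0$.*

By [12] we have $\sqrt{2/(3\pi)}\,\|g\|\le\mathbb E|g\cdot u|\le\|g\|/2$ in every dimension. Hence $a_*$ lies between $1.38$ and $1.5$ times the maximal speed $\max_t\|\dot Z_t\|$. In words, the jitter at a single synapse must be roughly one and a half times the largest distance that the whole gradient flow covers in one update.

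The threshold cannot be detected from expectations. For affine $L$, (2.4) gives $\mathbb E\theta_\ell=Z_{\ell/n}+O(A_n^2)$ however small the jitter is.

Since real networks are large, we next allow $d$, $L$ and $\theta_0$ to depend on $n$, with $K,\lambda,\gamma$ fixed. Let $H$ be a positive semidefinite matrix with operator norm at most $\lambda$ such that
$$
\rho(z,x):=L(z+x)-L(z)-\nabla L(z)\cdot x\quad\text{satisfies}\quad|\rho(z,x)|\le x^\top Hx \tag{3.1}
$$
for all $z,x$. One can always take $H=\lambda I/2$. Set $D:=\sqrt d+\operatorname{tr}H$.

**Theorem 2.** *Assume (2.2) and (2.3) with $A_n=a/n$ for some $a>0$. Suppose that $d=o(n)$ and $D=n^{\delta+o(1)}$ with $\delta\in[0,1)$, and put $p=1/(1-\delta)$.*

1. *If $\limsup S_n(p)<1$, then $\varepsilon_n\to0$ in probability.*
2. *If $\liminf S_n(p)>1$, then $\mathbb P(\varepsilon_n>c)\to1$ for some $c>0$, provided that one of the following holds:*
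   - *(a) $D=\sqrt d\,n^{o(1)}$;*
   - *(b) there are constants $\mu,r_0>0$ such that $\rho(z,x)\ge\mu\, x^\top Hx$ whenever $z$ and $z+x$ are within distance $r_0$ of the path of $Z$.*

For example, let $d=n^{\nu+o(1)}$ with $\nu<1$. If $L$ depends on a single linear form in $\theta$, the critical moment is $p=2/(2-\nu)$. If $L$ is uniformly strongly convex near the path, it is $p=1/(1-\nu)$. Contraction of (2.5) in mean square is thus unnecessary in small networks, and it can be insufficient for $\nu>1/2$. The two theorems leave the cases of equality open.

In the proofs, $c$ and $C$ denote positive constants that do not depend on $n$ or $d$. They may depend on the order $r\ge1$ of a moment, and $n$ is always large. We use the following standard facts, where $v=\sinh(Au)/A$.

**(F1)** If $f$ is $\Lambda$-Lipschitz, then $\mathbb P(|f(u)-\mathbb Ef(u)|>\Lambda t)\le2e^{-t^2/2}$, and so $\|f(u)-\mathbb Ef(u)\|_r\le C\Lambda$. This follows from Gaussian concentration because $u$ is a 1-Lipschitz image of a standard normal vector.

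**(F2)** The maps $u\mapsto v$ and $u\mapsto v-u$ are odd with Lipschitz constants at most $2$ and $A^2$, and $\|u\|\le\|v\|\le2\sqrt d$. By (F1) and diagonalization of $H$,
$$
\|g\cdot u\|_r+\|g\cdot v\|_r\le C\|g\|,\qquad \|g\cdot(v-u)\|_r\le CA^2\|g\|,\qquad \|u^\top Hu\|_r+\|v^\top Hv\|_r\le CD .
$$

**(F3)** For $g\ne0$ the density of $g\cdot u$ is at most $1/\|g\|$, see [1]. Hence $\|g\cdot u\|_q\ge c\|g\|$ for each $q>0$. The convex function $q\mapsto\log\mathbb E|g\cdot u/\|g\||^q$ is therefore locally bounded, uniformly in $g$ and $d$. It follows that $q\mapsto\log\|g\cdot u\|_q$ is locally Lipschitz on $(0,\infty)$ with the same uniformity.

**(F4)** For $q>0$, the map $\xi\mapsto\mathbb E|\xi|^q$ is uniformly continuous on bounded subsets of $L^{q\vee1}$.

**(F5)** For $1<p\le2$ and martingale differences $Q_\ell$ in $\mathbb R^d$, Burkholder's inequality in Hilbert space [4] gives $\mathbb E\max_k\|\sum_{\ell\le k}Q_\ell\|^p\le C\sum_\ell\mathbb E\|Q_\ell\|^p$.

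We also record a single step of (2.4) from the state $(z,y)$. With $g=\nabla L(z)$ and $\xi=g\cdot u$, the new variables are
$$
X=\xi+\frac{\rho(z,Au)}A,\qquad Y'=-X-\beta(X+y)\,g\cdot v+\frac{\rho\bigl(z,-h(X+y)v\bigr)}A . \tag{3.2}
$$
By (F2) we have $\|X-\xi\|_r\le CAD$. In all cases below $AD\to0$, so that $\|X\|_r\le C$.

*Proof of Theorem 1.* In case 1 the sequence $\beta_n$ is bounded, and (F3) gives $\limsup S_n(p)<1$ for some $p>1$. The claim follows from Lemma 3 below. In case 2 we apply Lemma 4 below with $p=1$ and $x=cn/\sqrt d$. ∎

*Proof of Theorem 2.* In case 1, choose $p'>p$ with $\limsup S_n(p')<1$. Then $Dn^{1/p'-1}\to0$. Together with $d=o(n)$, this verifies the assumptions of Lemma 3 for $p'$.

In case 2, let $c$ be the constant of Lemma 4. By passing to subsequences we may assume that $\log(D/\sqrt d)/\log n$ converges. If the limit is zero, take $x=cn/\sqrt d$. Then $x+x^2D/n=n^{1/p+o(1)}$, and (3.5) gives $\mathbb P(\varepsilon_n\ge c^2)\to1$.

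Otherwise (b) holds, and $\operatorname{tr}H\sim D$ grows at least like a power of $n$. For small $\eta>0$, the level $x=n^{1+\eta}/D\geq n^\eta$ is admissible in Lemma 4. With probability tending to one we have
$$
|X_\ell|+|\nabla L(\theta_{\ell-1})\cdot v_\ell|\le n^{\eta/2},\qquad v_\ell^\top Hv_\ell\ge D/10\qquad\text{for all }\ell\le n. \tag{3.3}
$$
The first bound holds because all moments are bounded. The second follows from (F1), since $u\mapsto\|H^{1/2}v\|$ is $2\sqrt\lambda$-Lipschitz and has second moment at least $\operatorname{tr}H/3$.

Suppose that (3.3) holds and $\varepsilon_n\le c\wedge r_0$. If $|Y_{\ell-1}|>x$, then (3.2) and (b) yield
$$
|Y_\ell|\ge\frac{\mu\beta hD}{40}Y_{\ell-1}^2-Cn^{\eta/2}|Y_{\ell-1}|\ge2|Y_{\ell-1}| .
$$
On the other hand, (2.4) gives $|Y_\ell|\le Cn$ for all $\ell\le n$. So $|Y_\ell|$ cannot exceed $x$ at any time $\ell\le n-\sqrt n$. By (3.4) we conclude that $\mathbb P(\varepsilon_n\le c\wedge r_0)\to0$. ∎

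**Lemma 3.** *Let $p>1$, let $\beta_n$ be bounded and let $\limsup S_n(p)<1$. Suppose that $n(D/n)^p\to0$ and*
$$
e_n:=AD+\sqrt d\,n^{1/(p\wedge2)-1}\to0 .
$$
*Then $\varepsilon_n=O_{\mathbb P}(e_n)$. Moreover, for small $r_1>0$ the stopping time*
$$
\sigma:=\inf\{\ell\le n:\ \|\theta_\ell-Z_{\ell/n}\|>r_1\text{ or }|Y_\ell|>r_1n/D\}
$$
*satisfies $\mathbb P(\sigma\le n)\to0$ and $\max_{\ell\le n}\|Y_\ell1_{\{\ell\le\sigma\}}\|_p\le C$.*

*Proof.* Let $z$ be within $r_1$ of the path and let $|y|\le r_1n/D$. By (3.1), (3.2) and (F2),
$$
\|Y'\|_p\le\bigl(S_n(p)+Cr_1+CA^2\bigr)|y|+C+C\frac Dn\,y^2\le\omega|y|+C
$$
with some $\omega<1$, if $r_1$ is small. The event $\{\ell\le\sigma\}$ is known at time $\ell-1$, and $Y_0=-X_0$. The moment bound follows by induction.

We have $\mathbb E[\xi v]=g/3+O(A^2)$. For unit vectors $e$, the Cauchy–Schwarz inequality gives $|\mathbb E[(X-\xi)\,e\cdot v]|\le CAD$. Therefore
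$$
\theta_\ell=\theta_{\ell-1}-\frac\gamma n\nabla L(\theta_{\ell-1})-hQ_\ell+O(AD/n),
$$
where $Q_\ell$ denotes $(X_\ell+Y_{\ell-1})v_\ell$ minus its conditional mean. The $L^p$ norm of $Q_\ell1_{\{\ell\le\sigma\}}$ is at most $C\sqrt d$. By (F5) and Grönwall's inequality, the $L^{p\wedge2}$ norm of $\max_{\ell\le\sigma\wedge n}\|\theta_\ell-Z_{\ell/n}\|$ is at most $Ce_n$. Markov's inequality now gives
$$
\mathbb P(\sigma\le n)\le Ce_n+Cn(D/n)^p\to0 .
$$
Since $Z$ moves by $O(1/n)$ between grid points, the claim follows. ∎

**Lemma 4.** *Let $p\ge1$, $d=o(n)$ and $\liminf S_n(p)>1$. Suppose that $\beta_n$ and $\max_t\|\nabla L(Z_t)\|$ are bounded away from zero. Then there is $c>0$ with the following property. If $x=x_n$ satisfies*
$$
\liminf\frac{\log x}{\log n}>0,\qquad x\le\frac{cn}{\sqrt d},\qquad x+\frac{x^2D}n\le n^{1/p+c},
$$
*then*
$$
\mathbb P\Bigl(\varepsilon_n\le c,\ \max_{\ell\le n-\sqrt n}|Y_\ell|\le x\Bigr)\to0, \tag{3.4}
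$$
$$
\mathbb P\bigl(\varepsilon_n\ge cx\sqrt d/n\bigr)\to1 . \tag{3.5}
$$

*Proof. Step 1: a steep ball.* Let $t_n$ attain the maximum in $S_n(p)$, and put $c_q=\min(1,2^{q-1})$. By (F3) and (F4), we can choose $q<p$ close to $p$ and $\eta,r_2>0$ such that
$$
\|\nabla L(z)\|\ge\eta,\qquad c_q\beta^q\,\mathbb E|\nabla L(z)\cdot u|^q\ge1+\eta
$$
on the closed ball $B$ of radius $r_2$ around $Z_{t_n}$.

*Step 2: a submartingale.* Put $w=y+1/\beta$ and $W'=Y'+1/\beta$. Then (3.2) reads
$$
W'=-\beta\xi w+\beta(\beta^{-2}-\xi^2)+J+R, \tag{3.6}
$$
where $J=\rho(z,-hyv)/A$ and
$$
R=\xi-X-\beta y\,g\cdot(v-u)-\beta(X\,g\cdot v-\xi^2)+\frac{\rho(z,-h(X+y)v)-\rho(z,-hyv)}A .
$$
The gradient of $\rho(z,\cdot)$ at a point $x'$ has norm at most $\lambda\|x'\|$. So the last term of $R$ is bounded by $\lambda\beta h\|v\|^2|X|(|X|+|y|)$. Since $A\le C/n$, we obtain
$$
\|R\|_r\le C\beta\frac dn(1+|y|),\qquad\|J\|_r\le C\beta\frac Dn\,y^2 . \tag{3.7}
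$$

We split functions of $u$ into their odd and even parts. The function $J$ has Lipschitz constant at most $4\lambda\beta h\sqrt d\,y^2$, and its odd part is centered. Hence (F1) gives
$$
\|J_{\rm odd}\|_r\le C\beta c_1|y|\qquad\text{if }|y|\le c_1n/\sqrt d, \tag{3.8}
$$
where $c_1\le1$ will be chosen shortly. Convexity for $q\ge1$ and subadditivity for $q<1$ yield
$$
\mathbb E|W'|^q\ge c_q\max\bigl(\mathbb E|W'_{\rm odd}|^q,\ \mathbb E|W'_{\rm even}|^q\bigr).
$$
We claim that
$$
\mathbb E|W'|^q-|w|^q\ge c\beta^q\qquad\text{for }z\in B,\ |y|\le c_1n/\sqrt d . \tag{3.9}
$$

For small $w$ we use the even part. By (F3), $\mathbb P(|b-\xi^2|\le t)\le C\sqrt t$ uniformly in $b\in\mathbb R$. Thus $\mathbb E|\beta^{-2}-\xi^2|^q$ is bounded away from zero. For $|w|\le1$, (3.7) and (F4) then give $\mathbb E|W'|^q\ge2c_2\beta^q$ with some $c_2>0$. Choose $w_0\in(0,1]$ with $w_0^q\le c_2\inf_n\beta_n^q$. This proves (3.9) for $|w|\le w_0$.

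For $|w|>w_0$ we use the odd part. Here $1+|y|\le C|w|$, so (3.7) and (3.8) imply
$$
\bigl\|W'_{\rm odd}/(\beta w)+\xi\bigr\|_r\le C(c_1+d/n).
$$
For small $c_1$, (F4) gives
$$
\mathbb E|W'|^q\ge\frac{1+\eta/2}{1+\eta}\,c_q\beta^q\,\mathbb E|\xi|^q\,|w|^q\ge|w|^q+\frac{\eta/2}{1+\eta}\,c_q\beta^q\,\mathbb E|\xi|^q\,w_0^q .
$$
This completes the proof of (3.9).

*Step 3: waiting for a large gap.* For $k\le n$ and $1\le x\le c_1n/\sqrt d$, put
$$
T(k)=n\wedge\inf\{\ell\ge k:\ \theta_\ell\notin B\text{ or }|Y_\ell|>x\}.
$$
By (3.6) and (3.7), $\|W'\|_r\le C\beta(x+x^2D/n)$ whenever $|y|\le x$. Optional stopping in (3.9) gives, for every $r\ge q\vee1$,
$$
c\beta^q\,\mathbb E(T(k)-k)\le\mathbb E\max_{1\le\ell\le n}|W_\ell|^q1_{\{|Y_{\ell-1}|\le x\}}\le\bigl(Cn^{1/r}\beta(x+x^2D/n)\bigr)^q .
$$
Take the constant in the lemma smaller than both $c_1$ and $1/q-1/p$, and then take $r$ large. We obtain $\mathbb E(T(k)-k)=o(n)$, uniformly in $k$.

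*Step 4: conclusion.* As $Z$ is $\gamma K$-Lipschitz, there is an integer interval $[k_0,k_0+m]\subset[0,n]$ with $m\ge cn$ on which $Z_{\ell/n}$ stays within $r_2/2$ of $Z_{t_n}$. Fix $N\ge2$ and put $k_j=k_0+j\lfloor m/N\rfloor$. With probability tending to one, $T(k_j)<k_{j+1}$ for all $j<N$. If in addition $\varepsilon_n\le r_2/2$, then $\theta_\ell\in B$ throughout the interval, and so $|Y_{T(k_j)}|>x$ for all $j<N$. The case $j=0$ proves (3.4).

The stopping times $T_j=T(k_j)\wedge(k_{j+1}-1)$ increase strictly, so the vectors $u_{T_j+1}$ are independent and uniform. Each satisfies $\|u_{T_j+1}\|^2\ge d/6$ with probability at least $1/5$, because $\|u\|^2/d$ lies in $[0,1]$ and has mean $1/3$. Also, $\max_\ell|X_\ell|\le x/2$ with probability tending to one. When these two bounds hold and $|Y_{T_j}|>x$, the next step in (2.4) has length at least $hx\sqrt d/5$. Since $Z$ is continuous, $\varepsilon_n$ is at least half the length of any step. Therefore
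$$
\limsup_n\mathbb P\bigl(\varepsilon_n<\min(r_2/2,\ hx\sqrt d/10)\bigr)\le(4/5)^N .
$$
Letting $N\to\infty$ proves (3.5). ∎

## 4 Fluctuations above the threshold

We return to the fixed network of Theorem 1 and take $A_n=a/n$ with $a>a_*$. Then $\beta=3\gamma/a$ and $S(p):=S_n(p)$ do not depend on $n$. Let $\kappa(t)$ be the unique positive solution of
$$
\mathbb E|\beta\,\nabla L(Z_t)\cdot u|^{\kappa(t)}=1,
$$
with $\kappa(t)=\infty$ if there is none. The norm $\|\nabla L(Z_t)\cdot u\|_p$ is continuous in $(t,p)$ and strictly increasing in $p$. Hence $\kappa$ is a continuous map into $(1,\infty]$. Its minimum $\kappa_*$ is smaller than $2$ exactly if $a<\sqrt3\max_t\|\dot Z_t\|$.

To describe the limit law, we freeze (2.5) at time $t$. Put $M=-\beta\nabla L(Z_t)\cdot u$ and $M_k=-\beta\nabla L(Z_t)\cdot u_k$. Let $\bar W$ be the stationary solution of
$$
\bar W_k=M_k\bar W_{k-1}+\frac{1-M_k^2}\beta,\qquad\text{and set}\qquad V=\sum_{k\ge1}M_1\cdots M_{k-1}u_k . \tag{4.1}
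$$
The series for $V$, and the one obtained by iterating the recursion for $\bar W_0$ backwards, converge geometrically in $L^p$ for $1\le p<\kappa(t)$. If $\kappa=\kappa(t)<2$, we define
$$
\Psi_t(s)=\frac{C_\kappa}{\mathbb E[|M|^\kappa\log|M|]}\;\mathbb E\bigl[|\bar W_1|^\kappa-|M_1\bar W_0|^\kappa\bigr]\;\mathbb E\bigl[|s\cdot(u+MV)|^\kappa-|Ms\cdot V|^\kappa\bigr] \tag{4.2}
$$
for $s\in\mathbb R^d$, where $C_\kappa=\int_0^\infty(1-\cos r)r^{-1-\kappa}dr$.

**Theorem 5.** *In this setting the following holds.*

1. *If $\kappa_*>2$, then $\varepsilon_n=O_{\mathbb P}(n^{-1/2})$. If $\kappa_*\le2$, then $\log\varepsilon_n/\log n\to1/\kappa_*-1$ in probability.*
2. *Suppose that $\kappa_*<2$ is attained at a single time $t_*$ and that $L\in C^3$. Define $b_n>1$ by $n\int_0^1b_n^{-\kappa(t)}dt=1$, and let $P$ solve $P'(t)=\gamma P(t)\nabla^2L(Z_t)$ with $P(1)=I$. Then*
$$
\frac n{b_n}\,(Z^n_1-Z_1)\longrightarrow3\gamma\,P(t_*)\,\Xi\qquad\text{in law}.
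$$
*Here $\Xi$ is symmetric $\kappa_*$-stable with $\mathbb Ee^{is\cdot\Xi}=e^{-\Psi_{t_*}(s)}$, and $\Psi_{t_*}(s)>0$ for $s\ne0$.*

The matrix $P(t)$ is the derivative of $Z_1$ with respect to $Z_t$. To leading order, the whole error therefore arises near the steepest point of the path and is then transported by the flow. If $\kappa(t)-\kappa_*\sim c|t-t_*|^j$, Laplace's method shows that its order is
$$
\frac{b_n}n\asymp n^{1/\kappa_*-1}(\log n)^{-1/(j\kappa_*)} .
$$
The exponent $1/\kappa_*-1$ tends to zero as $a$ decreases to $a_*$.

*Proof of Theorem 5.* The upper bounds in part 1 follow from Lemma 3, applied with $p=2$ if $\kappa_*>2$ and with $p\uparrow\kappa_*$ otherwise. The lower bound follows from (3.5) with $x=n^{1/p}$ and $p\downarrow\kappa_*$.

We turn to part 2. Continuity of $\kappa$ gives $b_n=n^{1/\kappa_*+o(1)}$. Hence the probability measures $\mu_n(dt)=nb_n^{-\kappa(t)}dt$ converge weakly to the point mass at $t_*$. Fix $0<\eta<\min(1/3,\,1-1/\kappa_*)$. Below, $p\in(1,\kappa_*)$ is chosen sufficiently close to $\kappa_*$, and $\sigma$ and $Q_\ell$ are as in Lemma 3 and its proof.

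*Step 1: linearization.* On $\{\sigma>n\}$, the differences $\Delta_\ell=\theta_\ell-Z_{\ell/n}$ satisfy
$$
\Delta_\ell=\Bigl(I-\frac\gamma n\nabla^2L(Z_{(\ell-1)/n})\Bigr)\Delta_{\ell-1}-hQ_\ell+O\bigl(n^{-2}+\varepsilon_n^2/n\bigr).
$$
Multiplying by $P(\ell/n)$ and summing gives
$$
\Delta_n=-h\sum_{\ell=1}^nP(\ell/n)Q_\ell+O(n^{-1}+\varepsilon_n^2).
$$
The remainder is $o_{\mathbb P}(b_n/n)$ by part 1. The martingale differences $(Q_\ell-W_{\ell-1}u_\ell)1_{\{\ell\le\sigma\}}$ are bounded, because $|Y_{\ell-1}|\le Cn$ on this event and $\|v_\ell-u_\ell\|\le Cn^{-2}$. Their contribution to the sum is $O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(b_n)$. For $e\in\mathbb R^d$ and $f(t)=P(t)^\top e$, it therefore suffices to show that
$$
\mathbb E\exp\Bigl(\frac i{b_n}\sum_{\ell=1}^nW_{\ell-1}\,f(\ell/n)\cdot u_\ell\Bigr)\to\exp\bigl(-\Psi_{t_*}(f(t_*))\bigr). \tag{4.3}
$$
Indeed, $P(t_*)$ is invertible, and $\Psi_{t_*}$ is continuous, even and homogeneous of degree $\kappa_*$. So Lévy's continuity theorem yields the stated limit. Positivity of $\Psi_{t_*}$ is part of Lemma 6 below.

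*Step 2: freezing the coefficients.* Let $\sigma'$ be the first $\ell$ with $\|\Delta_\ell\|>n^{-\eta}$ or $|Y_\ell|>n^{1-\eta}$. Then $\sigma'\le\sigma$. Since $p(1-\eta)>1$, Lemma 3 and a union bound give $\mathbb P(\sigma'\le n)\to0$.

Divide $\{1,\dots,n\}$ into $\lceil n^\eta\rceil$ consecutive blocks of lengths $m_j\le2n^{1-\eta}$. For the $j$th block $\{k+1,\dots,k+m_j\}$, put $I_j=[k/n,(k+m_j)/n]$. By the mean value theorem we can choose $t_j\in I_j$ with
$$
m_jb_n^{-\kappa(t_j)}=\mu_n(I_j).
$$
On this block, let $\bar W^j$ follow (4.1) with $t=t_j$, starting from an independent stationary value $\bar W^j_k$.

On $\{\ell\le\sigma'\}$ we have $\|\nabla L(\theta_{\ell-1})-\nabla L(Z_{t_j})\|\le Cn^{-\eta}$. By (3.6) and (3.7), $W_\ell$ then obeys the same recursion as $\bar W^j_\ell$, up to an error with conditional $L^p$ norm at most $Cn^{-\eta}(1+|Y_{\ell-1}|)$. By Lemma 3, the numbers $x_\ell=\|(W_\ell-\bar W^j_\ell)1_{\{\ell\le\sigma'\}}\|_p$ satisfy
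$$
x_k\le C,\qquad x_\ell\le S(p)\,x_{\ell-1}+Cn^{-\eta}.
$$
As $S(p)<1$, the sum of their $p$th powers over all blocks is at most $C(n^\eta+n^{1-p\eta})\le Cn^{1-p\eta}$. By (F5), we may replace $W_{\ell-1}f(\ell/n)$ in (4.3) by $\bar W^j_{\ell-1}f(t_j)$. This changes the sum by $O_{\mathbb P}(n^{1/p-\eta})=o_{\mathbb P}(b_n)$.

*Step 3: independent blocks.* Take $\tau,\zeta$ from Lemma 6. For $|t_j-t_*|>\tau$, the chains $\bar W^j$ are uniformly bounded in $L^{p'}$ for some $p'\in(\kappa_*,2)$. By (F5), these blocks contribute $O_{\mathbb P}(n^{1/p'})=o_{\mathbb P}(b_n)$.

The remaining block sums are independent, and we apply Lemma 6 to them with $s=f(t_j)/b_n$. The error terms add up to at most
$$
C\bigl(nb_n^{-\kappa_*-\zeta}+n^\eta b_n^{-p}+n^{1+(1-\eta)/p}b_n^{-1-p}\bigr).
$$
This tends to zero for $p$ close to $\kappa_*$, since the three exponents of $n$ approach $-\zeta/\kappa_*$, $\eta-1$ and $-\eta/\kappa_*$. The main terms are
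$$
m_j\Psi_{t_j}\bigl(f(t_j)/b_n\bigr)=\mu_n(I_j)\,\Psi_{t_j}(f(t_j)).
$$
They are uniformly at most $n^{-\eta+o(1)}$, and their sum converges to $\Psi_{t_*}(f(t_*))$. Multiplying the characteristic functions proves (4.3). ∎

The last lemma adapts two classical devices: Mellin transforms for random recursions [5], and the use of a companion series such as $V$ as in [8]. We give the details because we need uniformity in $t$.

**Lemma 6.** *There are $\tau,\zeta>0$ such that, for $|t-t_*|\le\tau$, the function $\Psi_t(s)$ is jointly continuous and is positive for $s\ne0$. For each $p>1$ with $\kappa_*-\zeta<p<\kappa_*$, the sums $\Sigma_m=\sum_{k=1}^m\bar W_{k-1}u_k$ satisfy*
$$
\mathbb Ee^{is\cdot\Sigma_m}=1-m\Psi_t(s)+O\bigl(m\|s\|^{\kappa_*+\zeta}+\|s\|^p+m^{1+1/p}\|s\|^{1+p}\bigr),
$$
*uniformly in $|t-t_*|\le\tau$, $m\ge1$ and $\|s\|\le1$.*

*Proof.* For every $p\in(1,\kappa_*)$, the series for $V$ and $\bar W_0$ converge in $L^p$ uniformly in $t$. They are thus bounded and continuous in $t$ as elements of $L^p$. For bounded $s$, the two differences in (4.2) are bounded by $C(1+|\bar W_0|)$ and $C(1+\|V\|)$. This proves that $\Psi$ is well defined and continuous.

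Changing the sign of $u_1$ shows that $V$ is symmetric. Likewise, $M_1\bar W_0$ is symmetric given $|M_1|$. For $\kappa>1$ and $b\neq0$ we have $|x+b|^\kappa+|-x+b|^\kappa>2|x|^\kappa$. Hence both differences in (4.2) have positive mean if $s\ne0$. The denominator is $F'(\kappa)$, where $F(z)=\mathbb E|M|^z$. It is positive because $F$ is strictly convex on $[0,\infty)$ with $F(0)=F(\kappa)=1$.

*Step 1: the characteristic function of $V$.* Put $\varphi(s)=\mathbb E\cos(s\cdot V)$ and $\psi=1-\varphi$. Since $V$ has the same law as $u+MV$,
$$
\varphi(s)=\mathbb E\bigl[e^{is\cdot u}\varphi(Ms)\bigr]. \tag{4.4}
$$
For every $p\in(1,\kappa_*)$, the moment bound on $V$ gives
$$
\psi(s)\le C\min(1,\|s\|^p),\qquad\|\nabla\psi(s)\|\le C\min(1,\|s\|^{p-1}). \tag{4.5}
$$
Fix a unit vector $e$. For $r>0$ set
$$
G(r)=\psi(re)-\mathbb E\psi(r|M|e)=\mathbb E\bigl[(1-\cos(re\cdot u))\,\varphi(rMe)\bigr].
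$$
Then $|G(r)|+r|G'(r)|\le C\min(r^2,r)$. So $\hat G(z)=\int_0^\infty G(r)r^{-z-1}dr$ is analytic for $1<\operatorname{Re}z<2$, and $z\hat G(z)=\int_0^\infty G'(r)r^{-z}dr$. On closed substrips, $z\hat G(z)$ is bounded. By Plancherel's theorem it is also bounded in $L^2$ along vertical lines. The Cauchy–Schwarz inequality shows that $\hat G$ is integrable along these lines, with a bound uniform in $t$ and $e$.

Fix $z_0\in(1,\kappa_*)$. By (4.5), the corresponding transform of $r\mapsto\psi(re)$ converges absolutely on $\operatorname{Re}z=z_0$. There it equals $\hat G/(1-F)$, where $|F|\le F(z_0)<1$. Mellin inversion yields
$$
\psi(re)=\frac1{2\pi i}\int_{\operatorname{Re}z=z_0}\frac{\hat G(z)\,r^z}{1-F(z)}\,dz .
$$

Consider first $t=t_*$. Since $\log|M|$ has a density, $|F(z)|<1$ for $z_0\le\operatorname{Re}z\le\kappa_*$ and $z\ne\kappa_*$. By the Riemann–Lebesgue lemma, $F(z)\to0$ as $|\operatorname{Im}z|\to\infty$, uniformly for $z_0\le\operatorname{Re}z\le2$. We can therefore choose $\zeta\in(0,1/6)$ with $z_1:=\kappa_*+3\zeta<2$ such that the simple zero $\kappa_*$ is the only zero of $1-F$ in the strip $z_0\le\operatorname{Re}z\le z_1$.

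As $t\to t_*$, the law of $M$ converges in total variation. To see this, condition on all coordinates of $u$ except one in which $\nabla L(Z_{t_*})$ does not vanish. Thus $F$ converges uniformly on the strip. By Rouché's theorem, for small $\tau$ the only zero of $1-F$ in the strip is $\kappa=\kappa(t)$. Moreover, $|1-F|$ is uniformly bounded away from zero on $\operatorname{Re}z=z_1$ and for large $|\operatorname{Im}z|$. Shifting the contour to $\operatorname{Re}z=z_1$ gives
$$
\psi(re)=\frac{\hat G(\kappa)}{F'(\kappa)}\,r^\kappa+O(r^{z_1}), \tag{4.6}
$$
uniformly in $r>0$, $e$ and $t$. Finally, $G(r)=\mathbb E[\cos(rMe\cdot V)-\cos(re\cdot(u+MV))]$, and the integrand is bounded by $C\min(1,r^2(1+\|V\|))$. Fubini's theorem gives
$$
\hat G(\kappa)=C_\kappa\,\mathbb E\bigl[|e\cdot(u+MV)|^\kappa-|Me\cdot V|^\kappa\bigr].
$$

*Step 2: a telescoping sum.* Put
$$
\chi_k=\mathbb E\bigl[e^{is\cdot\Sigma_k}\varphi(\bar W_ks)\bigr],\qquad \Gamma_k=\psi(\bar W_ks)-\psi(M_k\bar W_{k-1}s).
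$$
Conditioning on the past and applying (4.4) at the point $\bar W_{k-1}s$, we find
$$
\chi_k-\chi_{k-1}=-\mathbb E\bigl[e^{is\cdot\Sigma_k}\Gamma_k\bigr].
$$
By (4.5) we have $|\Gamma_k|\le C\|s\|^p(1+|\bar W_{k-1}|)^{p-1}$, and by (F5) we have $\|s\cdot\Sigma_k\|_p\le C\|s\|k^{1/p}$. Hölder's inequality shows that dropping the factor $e^{is\cdot\Sigma_k}$ changes each increment with $k\le m$ by at most $Cm^{1/p}\|s\|^{1+p}$. Furthermore, $\chi_0=1+O(\|s\|^p)$ and $\chi_m=\mathbb Ee^{is\cdot\Sigma_m}+O(\|s\|^p)$. By stationarity, it remains to prove that
$$
\mathbb E\Gamma_1=\Psi_t(s)+O(\|s\|^{\kappa_*+\zeta}).
$$

Write $s=re$ with $r\le1$ and put
$$
\tilde\Gamma=\Gamma_1-\frac{\hat G(\kappa)}{F'(\kappa)}\,r^\kappa\bigl(|\bar W_1|^\kappa-|M_1\bar W_0|^\kappa\bigr),
$$
so that $\mathbb E\tilde\Gamma=\mathbb E\Gamma_1-\Psi_t(s)$. By (4.6), $|\tilde\Gamma|\le Cr^{z_1}(1+|\bar W_0|)^{z_1}$. Estimating the two terms separately, and using $p<\kappa<z_1$, we also get $|\tilde\Gamma|\le Cr^p(1+|\bar W_0|)^{z_1-1}$. The geometric mean of these bounds gives
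$$
|\tilde\Gamma|\le Cr^{\kappa_*+\zeta}(1+|\bar W_0|)^{z_1-1/2}.
$$
The last factor has bounded expectation because $z_1-1/2<\kappa_*$. ∎

## References

[1] K. Ball, *Cube slicing in $\mathbb R^n$*, Proc. Amer. Math. Soc. **97** (1986), 465–473.

[2] K. Bartkiewicz, A. Jakubowski, T. Mikosch, and O. Wintenberger, *Stable limits for sums of dependent infinite variance random variables*, Probab. Theory Related Fields **150** (2011), 337–372.

[3] J. Blanchet, A. Mijatović, and W. Yang, *Limit theorems for stochastic gradient descent with infinite variance*, arXiv:2410.16340 (2024).

[4] D. L. Burkholder, *Explorations in martingale theory and its applications*, Lecture Notes in Math. **1464**, Springer, 1991, 1–66.

[5] C. de Calan, J. M. Luck, T. M. Nieuwenhuizen, and D. Petritis, *On the distribution of a random variable occurring in 1D disordered systems*, J. Phys. A **18** (1985), 501–523.

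[6] S. Christensen and J. Kallsen, *Is learning in biological neural networks based on stochastic gradient descent? An analysis using stochastic processes*, arXiv:2309.05102 (2023).

[7] C. M. Goldie, *Implicit renewal theory and tails of solutions of random equations*, Ann. Appl. Probab. **1** (1991), 126–166.

[8] Y. Guivarc'h and É. Le Page, *On spectral properties of a family of transfer operators and convergence to stable laws for affine random walks*, Ergodic Theory Dynam. Systems **28** (2008), 423–446.

[9] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, *The heavy-tail phenomenon in SGD*, International Conference on Machine Learning (2021).

[10] L. Hodgkinson and M. W. Mahoney, *Multiplicative noise and heavy tails in stochastic optimization*, International Conference on Machine Learning (2021).

[11] H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Math. **131** (1973), 207–248.

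[12] R. Latała and K. Oleszkiewicz, *A note on sums of independent uniformly distributed random variables*, Colloq. Math. **68** (1995), 197–206.

[13] C. K. Lauand and S. Meyn, *Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing*, arXiv:2612.16645 (2026).

[14] J. Schmidt-Hieber, *Interpreting learning in biological neural networks as zero-order optimization method*, arXiv:2301.11777 (2023).

[15] H. Ye and X. Chang, *Can a one-point feedback zeroth-order algorithm achieve linear dimension dependent sample complexity?*, arXiv:2508.12228 (2025).

[16] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, *A new one-point residual-feedback oracle for black-box learning and control*, Automatica **136** (2022), arXiv:2006.10820.
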